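\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\title{Sharp Metastability for the Hybrid Steepest Descent Method\\ without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vip}{\operatorname{VIP}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\diam}{\operatorname{diam}}

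\begin{document}
\maketitle

\begin{abstract}
K\"ornlein obtained rates of metastability for the Hybrid Steepest Descent Method when the operator of the variational inequality is Lipschitzian and strongly monotone. We give an explicit rate for every bounded, uniformly monotone operator, with no continuity assumption, both for one nonexpansive mapping and for finite families. The logarithm of the necessary number of iterations of the counterfunction is determined, up to absolute constants, by an integral of two moduli of the operator. For $\eta$-strongly monotone operators bounded by $M$ and Yamada's step sizes, this number is $\exp\bigl(\pi M/(\eta\eps)+O(\log(1/\eps))\bigr)$.
\end{abstract}

\section{Introduction}

Let $S$ be a closed convex subset of a real Hilbert space $H$ and let $\F$ be a monotone operator. Convex minimization, saddle point problems and monotone games over $S$ all lead to the \emph{Variational Inequality Problem}, which asks for a point $u^*\in S$ with
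\begin{equation*}
\langle\F u^*,z-u^*\rangle\ge0\quad\text{for every }z\in S.\tag{$\vip(\F,S)$}
\end{equation*}
Often $S$ is known only as the fixed point set of a nonexpansive mapping $T$. Yamada's Hybrid Steepest Descent Method (HSDM) is designed for this situation:
\begin{equation}\label{eq:hsdm}
x_n:=Tu_{n-1},\qquad u_n:=x_n-\lambda_n\F x_n\qquad(n\ge1).
\end{equation}
We have absorbed Yamada's scaling parameter into $\F$.

\begin{theorem}[Yamada \cite{Yam}]\label{thm:yam}
Assume that $T:H\to H$ is nonexpansive and has a fixed point, and that $\F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian with $\kappa^2<2\eta$. If $(\lambda_n)\subset(0,1]$ is a null sequence with divergent sum and $(\lambda_n-\lambda_{n+1})/\lambda_{n+1}^2\to0$, then $(u_n)$ tends in norm to the solution of $\vip(\F,\fix(T))$.
\end{theorem}

K\"ornlein \cite{Kor} gave rates of metastability for this theorem and for its counterpart for finitely many mappings. They rest on the fact that $\G:=I-\F$ is a strict contraction.

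We remove this hypothesis. It is enough that $\F$ be bounded and uniformly monotone on a bounded convex set containing the range of $T$; it may be discontinuous. The rates are given in Theorems \ref{thm:main} and \ref{thm:family}. We also determine how many times such a rate must iterate its counterfunction. Call this number the depth $D(\eps)$ (Definition \ref{def:depth}). As $\eps\to0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For general moduli of $\F$, one integral bounds $\log D(\eps)$ from above and from below, up to absolute constants in its value and in $\eps$ (Corollary \ref{cor:two}).
\item For strongly monotone operators that are H\"older continuous with exponent $a\in(0,1)$, $\log D(\eps)$ has exact order $\eps^{a-1}$ (Corollary \ref{cor:holder}).
\item For $\eta$-strongly monotone operators bounded by $M$, and the step sizes of Theorem \ref{thm:yam},
\[
\log D(\eps)=\frac{\pi M}{\eta\eps}+O\Bigl(\log\frac1\eps\Bigr)\qquad\text{(Theorem \ref{thm:exact}).}
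\]
\end{enumerate}
For the other admissible step sizes, such as $\lambda_n=1/n$, we obtain the order $M/(\eta\eps)$ in (iii) but do not determine the constant.

\section{Relation to Earlier Quantitative Results}

K\"ornlein iterates the finitary projection argument of Kohlenbach \cite{Koh} along an approximate Picard iteration of $P_{\fix(T)}\G$. For a fixed contraction constant, the logarithm of the number of iterations in his rate has order $\log^2(1/\eps)$. Kohlenbach and Pinto \cite{KP} later showed how to turn rates for Browder and Halpern schemes into rates for viscosity schemes, in hyperbolic spaces and with a Rakotch contraction $\G$. Firmino and Leu\c{s}tean \cite{FL} applied that method to families of resolvent type, and Firmino \cite{Fir} analyzed the case where $\F$ is the gradient of a strongly convex quadratic function. In Hilbert space all of these concern a Lipschitzian $\F$, since $I-\G$ is $2$-Lipschitzian whenever $\G$ is nonexpansive. Qualitative convergence of related methods for subgradients was studied by Maing\'e \cite{Mai}. We know of no earlier rate of metastability for \eqref{eq:hsdm} with a non-Lipschitzian operator.

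In our setting there is no contraction to iterate, and in general no objective function to minimize. We instead average the variational inequality over many iterates and bound its antisymmetric part by Fourier analysis.

Several ingredients have known ancestors. The Fourier estimates are related to the logarithmic bound for triangular truncation of Kwapie\'n and Pe\l czy\'nski \cite{KwP}, and the weights of Lemma \ref{lem:weights} are a variable-exponent form of Sibuya's distribution \cite{Sib}. The choice of a last good index in Theorem \ref{thm:main} is in the spirit of \cite{Mai}. The examples in Section \ref{sec:lower} use screw lines in the sense of von Neumann and Schoenberg \cite{NS}, and were suggested by vertical curves in the Heisenberg group (see \cite{AY}). The relation between iterations of the counterfunction and fluctuations is studied by Kohlenbach and Safarik \cite{KS}.

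\section{Rates of Metastability and Their Depth}\label{sec:setting}

For $g:\NN\to\NN$ put $\tilde g(n):=n+g(n)$, and write $[a;b]$ for an interval of integers. We call $n$ \emph{$(\eps,g)$-stable} for $(u_n)$ if $\|u_i-u_j\|\le\eps$ for all $i,j\in[n;\tilde g(n)]$. A rate of metastability bounds the least stable $n$. Our rates have the form $b_m$, where
\begin{equation}\label{eq:b}
b_1:=\sigma(0),\qquad b_{k+1}:=\sigma(\tilde g(b_k)),
\end{equation}
$\sigma(n)>n$, and neither $\sigma$ nor $m$ depends on $g$. The next definition measures $m$ without reference to the way a rate is written.

\begin{definition}\label{def:depth}
Let $\Gamma:\NN\to\NN$ satisfy $\Gamma(n)>n$. We call $g$ \emph{$\Gamma$-fast} if $\tilde g(0)\ge\Gamma(0)$ and $\tilde g(n+1)\ge\Gamma(\tilde g(n))$ for all $n$. The \emph{depth} $D(\eps)$ of a class of sequences is the least $m$ for which some $\Gamma$ has this property: for every $\Gamma$-fast $g$, each sequence in the class has an $(\eps,g)$-stable $n\le\tilde g^{(m)}(0)$.
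\end{definition}

A rate $b_m$ as in \eqref{eq:b}, valid for the whole class, gives $D(\eps)\le m$. Indeed, if $g$ is $(\sigma+1)$-fast, then $\tilde g$ is increasing, $b_1+1\le\tilde g(0)$ and $b_{k+1}+1\le\tilde g(b_k+1)$.

Throughout, $C\subset H$ is nonempty, closed and convex with $\diam C\le d$, the mapping $T:H\to C$ is nonexpansive, and $\F:C\to H$ satisfies $\|\F x\|\le M$. The starting point $u_0\in H$ is arbitrary. A self-map $T$ of $C$, as in \cite{Kor}, is covered by passing to $TP_C$. We abbreviate
\[
q(x,y):=\langle\F x-\F y,x-y\rangle .
\]
The operator $\F$ is \emph{uniformly monotone} if $c(r):=\inf\{q(x,y):\|x-y\|\ge r\}>0$ for every $r>0$.

\begin{definition}
Let $\eta,\beta:(0,\infty)\to(0,\infty)$ be such that $\eta(v)$, $\beta(v)$, $v/\eta(v)$ and $v/\beta(v)$ are nondecreasing, and $v/\eta(v)\to0$ as $v\to0$. We say that $\F$ has \emph{moduli} $(\eta,\beta)$ if, for all $x,y\in C$ and $v>0$,
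\begin{equation}\label{eq:moduli}
\eta(v)\|x-y\|^2\le q(x,y)+v,\qquad\beta(v)\|\F x-\F y\|^2\le q(x,y)+v.
\end{equation}
We then put
\[
\theta(v):=\min\bigl\{1,\sqrt{\eta(v)\beta(v)}\bigr\},\qquad\I(s,s'):=\int_s^{s'}\frac{dv}{v\,\theta(v)} .
\]
\end{definition}

Note that \eqref{eq:moduli} forces $q\ge0$, that $\theta$ is nondecreasing, and that $\theta(v)/v$ is nonincreasing. A constant $\eta$ expresses $\eta$-strong monotonicity.

\begin{lemma}
Every uniformly monotone $\F$ bounded by $M$ has moduli with $\beta(v)=v/(4M^2)$.
\end{lemma}
\begin{proof}
The inequality for $\beta$ is clear. We may assume that $C$ has two distinct points. Put $\eta(v):=\inf_{x\ne y}(q(x,y)+v)/\|x-y\|^2$, which is positive and nondecreasing. Then $v/\eta(v)=\sup v\|x-y\|^2/(q(x,y)+v)$ is nondecreasing and at most $\max\{r^2,vd^2/c(r)\}$ for every $r>0$.
\end{proof}

From now on $\F$ has moduli $(\eta,\beta)$. The step sizes $\lambda_n\in(0,1]$ come with functions $\chi,\phi,\psi$, taking positive integer values, such that for all $\gamma,K>0$ and integers $a\ge1$:
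\begin{enumerate}[label=(S\arabic*)]
\item $\lambda_n\le\gamma$ for $n\ge\chi(\gamma)$;
\item $\sum_{n=a}^{\phi(a,K)-1}\lambda_n\ge K$;
\item $\sum_{n\ge\psi(\gamma)}\bigl(|\lambda_{n+N}-\lambda_n|-\gamma\lambda_n\bigr)^+\le\gamma$.
\end{enumerate}
Here $N$ is the number of mappings, so $N=1$ outside Section \ref{sec:family}. A function $\psi$ exists if $\sum|\lambda_{n+N}-\lambda_n|<\infty$, and also if $\lambda_{n+N}/\lambda_n\to1$. Thus all step sizes used for the HSDM in \cite{Kor} are admitted. Only where stated do we assume the last condition of Theorem \ref{thm:yam}, which for null sequences is equivalent to
\begin{enumerate}[label=(S\arabic*),start=4]
\item $1/\lambda_{n+1}-1/\lambda_n\to0$.
\end{enumerate}

\section{A Finitary Substitute for Solving the VIP}

The mapping $T$ plays no role in this section. Let $(y_k)$ and $(f_k)$ be $m$-periodic sequences in $H$, and let $\EE$ denote the average over $k\in[1;m]$. For $\xi\in\frac{2\pi}m\mathbb Z\cap(-\pi,\pi]$ put $\hat y(\xi):=\EE\,e^{-\ii k\xi}y_k$, in the complexification of $H$, and define $\hat f$ likewise. Given weights $w_t\ge0$, $t\ge1$, with sum $1$, put
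\[
A(t):=\EE\bigl(\langle f_k,y_{k+t}\rangle-\langle f_{k+t},y_k\rangle\bigr),\qquad A:=\sum_tw_tA(t),\qquad J(\xi):=\sum_tw_t\sin t\xi .
\]
Since $A(t)=\EE\langle f_k,y_{k+t}-y_{k-t}\rangle$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
A\le2\sum_\xi|J(\xi)|\,\|\hat f(\xi)\|\,\|\hat y(\xi)\|,\qquad
\EE\|y_{k+t}-y_k\|^2=2\sum_\xi(1-\cos t\xi)\|\hat y(\xi)\|^2 .
\end{equation}
We first choose weights adapted to the moduli.

\begin{lemma}\label{lem:weights}
For $s>0$ define $S_0:=1$ and, for $t\ge1$,
\[
s_t:=\frac{s}{\sqrt{S_{t-1}}},\qquad\alpha_t:=\frac{\theta(s_t)}{10},\qquad w_t:=\frac{\alpha_tS_{t-1}}t,\qquad S_t:=S_{t-1}-w_t .
\]
Then, for all $n\ge1$ and $\xi\in[-\pi,\pi]$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_tw_t=1$ and $\sum_tw_ts_t\le2s$;
\item $\sum_{t=1}^nS_{t-1}\le\frac{10}9nS_n$;
\item $|J(\xi)|\le\frac12\sum_tw_t\theta(s_t)(1-\cos t\xi)$;
\item $\I(s,s_{n+1})\ge\frac1{20}\log(n+1)$.
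\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $S_t=(1-\alpha_t/t)S_{t-1}$ and $0<\alpha_1\le\alpha_2\le\dots\le\frac1{10}$, so $S_t\downarrow0$. Moreover $\sum_t(S_{t-1}-S_t)S_{t-1}^{-1/2}\le\int_0^1S^{-1/2}\,dS=2$.

(ii) Sum the identities $tS_t-(t-1)S_{t-1}=(1-\alpha_t)S_{t-1}$.

(iii) We may assume $\xi>0$. Let $n:=\lfloor\pi/\xi\rfloor$ and $\alpha:=\alpha_{n+1}$. The sequence $tw_t=s^2\theta(s_t)/(10s_t^2)$ is nonincreasing, hence so is $w_t$. Summation by parts yields
\[
\Bigl|\sum_{t>n}w_te^{\ii t\xi}\Bigr|\le\frac{w_{n+1}}{\sin(\xi/2)}\le\frac\pi\xi w_{n+1}\le(n+1)w_{n+1}=\alpha S_n .
\]
With (ii) we get $|J(\xi)|\le\xi\alpha\sum_{t\le n}S_{t-1}+\alpha S_n\le(\frac{10\pi}9+1)\alpha S_n\le\frac92\alpha S_n$. On the other hand,
\[
\sum_{t>n}w_t\theta(s_t)(1-\cos t\xi)\ge10\alpha(S_n-\alpha S_n)\ge9\alpha S_n .
\]

(iv) For $v\ge s_t$ we have $\theta(v)\le\theta(s_t)v/s_t$. Therefore
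\[
\I(s_t,s_{t+1})\ge\frac{1-s_t/s_{t+1}}{\theta(s_t)}=\frac{1-\sqrt{1-\alpha_t/t}}{\theta(s_t)}\ge\frac1{20t},
\]
and we sum over $t\le n$.
\end{proof}

The next theorem replaces the Picard iteration. It says that if each point of a long list almost satisfies the variational inequality against a certain mean of its successors, then some point is close to that mean.

\begin{theorem}\label{thm:finite}
Let $r>0$ and $0<s\le Md$ satisfy $8s\le\eta(s)r^2$, and put
\begin{equation}\label{eq:m}
m:=\Bigl\lceil\exp\Bigl(20\,\I\bigl(s,2\sqrt{Mds}\bigr)\Bigr)\Bigr\rceil .
\end{equation}
For $y_1,\dots,y_{m+1}\in C$ let $p_k:=\sum_tw_ty_{\min\{k+t,m+1\}}$, with the weights of Lemma \ref{lem:weights}. If $\langle\F y_k,y_k-p_k\rangle\le s/2$ for all $k\le m$, then $\|y_k-p_k\|\le r$ for some $k\le m$.
\end{theorem}
\begin{proof}
Suppose not. By \eqref{eq:moduli} and convexity of the squared norm, for each $k\le m$,
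\[
\sum_tw_t\,q(y_{\min\{k+t,m+1\}},y_k)\ge\eta(s)\|p_k-y_k\|^2-s>7s .
\]
Now discard $y_{m+1}$, extend $y_1,\dots,y_m$ periodically, and put $f_k:=\F y_k$. Replacing the old point $y_{\min\{k+t,m+1\}}$ by the new point $y_{k+t}$ affects only pairs $(k,t)$ with $k+t>m$. By Lemma \ref{lem:weights}(iv), $s_{m+1}\ge2\sqrt{Mds}$, that is, $S_m\le s/(4Md)$. By (ii), the affected pairs have total weight $\EE S_{m-k}\le s/(2Md)$. For such a pair, the inner product with $f_k$ changes by at most $Md$, and $q$ changes by at most $2Md$. Hence
\[
P:=\sum_tw_t\EE\langle f_k,y_{k+t}-y_k\rangle\ge-s,\qquad Q:=\sum_tw_t\EE\,q(y_{k+t},y_k)>6s .
\]
By periodicity, $A(t)=\EE\langle f_k+f_{k+t},y_{k+t}-y_k\rangle$. Thus $A=2P+Q\ge Q-2s$.

For an upper bound, use \eqref{eq:parseval}, Lemma \ref{lem:weights}(iii), the inequality $2\theta\|\hat f\|\|\hat y\|\le\eta\|\hat y\|^2+\beta\|\hat f\|^2$, and finally \eqref{eq:moduli} at $v=s_t$:
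\begin{align*}
A&\le\frac12\sum_tw_t\sum_\xi(1-\cos t\xi)\bigl(\eta(s_t)\|\hat y(\xi)\|^2+\beta(s_t)\|\hat f(\xi)\|^2\bigr)\\
&=\frac14\sum_tw_t\,\EE\bigl(\eta(s_t)\|y_{k+t}-y_k\|^2+\beta(s_t)\|f_{k+t}-f_k\|^2\bigr)
\le\frac12\Bigl(Q+\sum_tw_ts_t\Bigr)\le\frac Q2+s .
\end{align*}
So $Q\le6s$, a contradiction.
\end{proof}

The exact constant in the strongly monotone case requires other weights. They come from a conformal map of a half-plane onto the interior of a parabola.

\begin{lemma}\label{lem:parabola}
Let $\Lambda>0$, $K:=\cosh\Lambda$ and $W:=\Lambda^2+\pi^2/4$. There are $w_t\ge0$ with
\[
\sum_tw_t=1,\qquad\sum_ttw_t=\frac{\pi K}W,\qquad J(\xi)^2\le\frac{\pi^2}W\sum_tw_t(1-\cos t\xi).
\]
\end{lemma}
\begin{proof}
The function $\Psi(z):=2\int_0^\infty\log(1+z/\cosh v)\,dv$ is holomorphic for $\operatorname{Re}z>-1$. For real $z$,
\[
\frac d{dz}\Psi(\cosh z)=2\int_0^\infty\frac{\sinh z\;dv}{\cosh z+\cosh v}
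=2\left[\log\frac{\cosh\frac{v+z}2}{\cosh\frac{v-z}2}\right]_{v=0}^{\infty}=2z .
\]
Analytic continuation and evaluation at $z=\ii\pi/2$ give $\Psi(\cosh z)=z^2+\pi^2/4$ for $|\operatorname{Im}z|\le\pi/2$. Every point of the closed right half-plane has the form $\cosh(a+\ii b)$ with $|b|\le\pi/2$. At this point $\operatorname{Re}\Psi\ge a^2$ and $|\operatorname{Im}\Psi|\le\pi|a|$. So $(\operatorname{Im}\Psi)^2\le\pi^2\operatorname{Re}\Psi$ on that half-plane. Define
\[
w_t:=\frac2{tW}\int_0^\infty\Bigl(\frac K{K+\cosh v}\Bigr)^tdv .
\]
The logarithmic series gives $\sum_tw_t(1-z^t)=\Psi(K(1-z))/W$ for $|z|\le1$. Taking $z=0$ and $z=e^{\ii\xi}$ proves the first and third claims. The geometric series gives $\sum_ttw_t=\frac{2K}W\int_0^\infty dv/\cosh v=\pi K/W$.
\end{proof}

\begin{proposition}\label{prop:pairs}
Let $\eta,\eps>0$ be numbers, $\Lambda:=\pi M/(\eta\eps)$ and $\delta:=\eta\eps^2/(5W)$, with $W$ as above. Put
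\[
G(y,f;y',f'):=\langle f+f',y'-y\rangle-\eta\|y'-y\|^2 .
\]
Let $y_k^\pm,f_k^\pm\in H$, $1\le k\le m$, satisfy $\|f_k^\pm\|\le M$ and $\|y_k^+-y_k^-\|\ge\eps$. Suppose that, for all signs $a,b$, the number $G(y_k^a,f_k^a;y_l^b,f_l^b)$ is at least $-\delta$ if $k<l$, and at least $-\delta-2Md$ otherwise. Then
\[
m<\frac{2\pi Md}{\eta\eps^2}\cosh\Lambda .
\]
\end{proposition}
\begin{proof}
Extend the data periodically. Let $y_k$, $f_k$ and $c_k$ be the means over the two signs of $y_k^\pm$, $f_k^\pm$ and $\langle f_k^\pm,y_k^\pm\rangle$, and let $r_k:=\|y_k^+-y_k^-\|/2\ge\eps/2$. The mean of $G$ over the four choices of signs is
\[
\langle f_k,y_l\rangle-\langle f_l,y_k\rangle+c_l-c_k-\eta\bigl(\|y_l-y_k\|^2+r_k^2+r_l^2\bigr).
\]
Take $l=k+t$ and average over $k$. At most $t$ values of $k\in[1;m]$ have $k+t>m$, so
\[
A(t)\ge\eta\,\EE\|y_{k+t}-y_k\|^2+\frac{\eta\eps^2}2-\delta-\frac{2Mdt}m .
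\]
Use the weights of Lemma \ref{lem:parabola} and put $E:=\sum_tw_t\EE\|y_{k+t}-y_k\|^2$. By \eqref{eq:parseval}, the Cauchy--Schwarz inequality and $\sum_\xi\|\hat f(\xi)\|^2\le M^2$,
\[
\eta E+\frac{\eta\eps^2}2-\delta-\frac{2\pi MdK}{Wm}\le A\le2M\sqrt{\frac{\pi^2E}{2W}}\le\eta E+\frac{\pi^2M^2}{2\eta W}=\eta E+\frac{\eta\eps^2\Lambda^2}{2W}.
\]
After multiplication by $W$ this reads $2\pi MdK/m\ge(\pi^2/8-1/5)\eta\eps^2$, and $\pi^2/8-1/5>1$.
\end{proof}

\section{Strong Convergence without Continuity}

We now turn to the sequences \eqref{eq:hsdm}. Put $B:=2Md+4M^2$, and note that $\|u_n-x_n\|\le\lambda_nM$. Part (ii) of the following lemma is well known, cf.~\cite{Koh}.

\begin{lemma}\label{lem:basic}
Let $\zeta,v>0$ and $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For $p\in C$ we have $\|u_n-p\|^2\le\|x_n-p\|^2-2\lambda_n\langle\F x_n,x_n-p\rangle+\lambda_n^2M^2$. If $\|Tp-p\|\le\zeta$, then $\|x_{n+1}-p\|^2\le\|u_n-p\|^2+2d\zeta$.
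\item If $p$ is a convex combination of points $z_j\in C$ with $\|Tz_j-z_j\|\le\zeta^2/(2d)$, then $\|Tp-p\|\le\zeta$.
\item For fixed $j\ge0$, the numbers $\Delta_n:=\|x_{n+j}-x_n\|^2$ satisfy
\[
\Delta_{n+1}\le(1-2\eta(v)\lambda_n)\Delta_n+2v\lambda_n+B\lambda_n^2+B|\lambda_{n+j}-\lambda_n| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $0\le a\le d$, $b\ge0$ and $a\le b+\zeta$, then $a^2\le b^2+2d\zeta$. This gives the second claim of (i); the first is the expansion of a square. The same observation gives (ii), because $\|Tp-p\|^2=\sum_j\mu_j(\|Tp-z_j\|^2-\|p-z_j\|^2)$ for $p=\sum_j\mu_jz_j$. For (iii),
\[
\Delta_{n+1}\le\|u_{n+j}-u_n\|^2\le\Delta_n-2\lambda_nq(x_{n+j},x_n)+2Md|\lambda_{n+j}-\lambda_n|+M^2(\lambda_n+\lambda_{n+j})^2 .
\]
Now use \eqref{eq:moduli} and $(\lambda_n+\lambda_{n+j})^2\le4\lambda_n^2+4|\lambda_{n+j}-\lambda_n|$.
\end{proof}

We keep the letter $N$ in the next lemma for later use.

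\begin{lemma}\label{lem:reg}
Given $\zeta>0$, choose $v>0$ with $16v\le\eta(v)\zeta^2$, and put
\[
\gamma:=\min\Bigl\{\frac1{2\eta(v)},\frac\zeta{2NM},\frac{\eta(v)\zeta^2}{16B(1+\eta(v))}\Bigr\},\qquad
R(\zeta):=\phi\Bigl(\max\{\chi(\gamma),\psi(\gamma)\},\frac{4d^2}{\eta(v)\zeta^2}\Bigr).
\]
Then $\|Tx_n-x_n\|\le\zeta$ for all $n\ge R(\zeta)$.
\end{lemma}
\begin{proof}
Take $j=N$ in Lemma \ref{lem:basic}(iii). For $n\ge\max\{\chi(\gamma),\psi(\gamma)\}$,
\[
\Delta_{n+1}\le(1-2\eta(v)\lambda_n)\Delta_n+2\lambda_n(v+B\gamma)+B\bigl(|\lambda_{n+N}-\lambda_n|-\gamma\lambda_n\bigr)^+ .
\]
By induction, (S2) and (S3), we get for $n\ge R(\zeta)$
\[
\Delta_n\le d^2e^{-8d^2/\zeta^2}+\frac{v+B\gamma}{\eta(v)}+B\gamma\le\frac{\zeta^2}8+\frac{\zeta^2}{16}+\frac{\zeta^2}{16}=\frac{\zeta^2}4 .
\]
Finally, $\|Tx_n-x_{n+1}\|\le\lambda_nM\le\zeta/2$.
\end{proof}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setting}, let $\F$ have moduli $(\eta,\beta)$ and assume (S1)--(S3). Given $\eps\in(0,d]$, choose $s\in(0,M\eps]$ with $72s\le\eta(s)\eps^2$. Define $m$ by \eqref{eq:m}, and put
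\begin{gather*}
\zeta(c):=\frac{\eps^2}{648\,d(c+1)},\qquad
\sigma_0(c):=\max\Bigl\{c+1,\ \chi\Bigl(\frac s{18M^2}\Bigr),\ R\Bigl(\frac{\zeta(c)^2}{2d}\Bigr)\Bigr\},\\
\sigma(c):=\phi\bigl(\sigma_0(c),4d^2/s\bigr).
\end{gather*}
Then for every $g:\NN\to\NN$ there is an $n\le b_m$, with $b_m$ from \eqref{eq:b}, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|u_i-u_j\|\le\eps$ for all $i,j\in[n;\tilde g(n)]$;
\item if $\tilde g(k)\ge\phi(k,4d^2/s)$ for all $k\ge1$, then $\langle\F z,u_i-z\rangle\le2M\eps$ for all $i\in[n;\tilde g(n)]$ and all $z\in C$ with $\|Tz-z\|\le\zeta(\tilde g(b_m))$.
\end{enumerate}
The premise on $g$ in (ii) can always be met by enlarging $g$.
\end{theorem}
\begin{proof}
We begin with a claim. Let $a\ge\chi(s/(18M^2))$, let $\phi(a,4d^2/s)\le i\le c$, and let $p\in C$ satisfy $\|Tp-p\|\le\zeta(c)$. Then some $j\in[a;i-1]$ has
\begin{equation}\label{eq:claim}
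\langle\F x_j,x_j-p\rangle\le s/2\quad\text{and}\quad\|u_i-p\|\le\|x_j-p\|+\eps/6 .
\end{equation}
For $j\ge a$ we have $\lambda_jM^2\le s/2$ and $\lambda_jM\le\eps/18$. Also $2dc\,\zeta(c)\le(\eps/18)^2$. Whenever the first inequality in \eqref{eq:claim} fails, Lemma \ref{lem:basic}(i) gives
\[
\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\lambda_js/2+2d\zeta(c).
\]
If it failed on all of $[a;i-1]$, summation would give $\|x_i-p\|^2\le d^2-2d^2+(\eps/18)^2<0$. So there is a last $j\in[a;i-1]$ at which it holds. For this $j$ we have $\|x_i-p\|^2\le\|u_j-p\|^2+(\eps/18)^2$. As $\|u_i-x_i\|$ and $\|u_j-x_j\|$ are at most $\eps/18$, the claim follows.

(i) Put $c_0:=0$, $c_k:=\tilde g(b_k)$ and $a_k:=\sigma_0(c_{k-1})$. Then $a_k<b_k\le c_k<a_{k+1}$. Suppose that none of $b_1,\dots,b_m$ is $(\eps,g)$-stable. We choose points $y_k\in\{x_j:j\ge a_k\}$ by downward recursion, starting with $y_{m+1}:=x_{a_{m+1}}$.

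Once $y_{k+1},\dots,y_{m+1}$ are chosen, the point $p_k$ of Theorem \ref{thm:finite} is determined. Lemmas \ref{lem:reg} and \ref{lem:basic}(ii) give $\|Tp_k-p_k\|\le\zeta(c_k)$. Since $b_k$ is not stable, some $i\in[b_k;c_k]$ has $\|u_i-p_k\|>\eps/2$. The claim, with $a=a_k$ and $c=c_k$, supplies $y_k:=x_j$ such that
\[
\langle\F y_k,y_k-p_k\rangle\le s/2\quad\text{and}\quad\|y_k-p_k\|>\eps/3 .
\]
The resulting list contradicts Theorem \ref{thm:finite} for $r=\eps/3$. Hence some $n=b_k$ with $k\le m$ is stable.

(ii) Since $\zeta(c_m)\le\zeta(c_k)$, the claim applies to $p=z$, $a=n$ and $i=c=c_k$. It gives $j\in[n;\tilde g(n)]$ with $\langle\F z,x_j-z\rangle\le\langle\F x_j,x_j-z\rangle\le M\eps/2$. By (i), every $u_i$ with $i\in[n;\tilde g(n)]$ lies within $\eps+\eps/18$ of $x_j$.
\end{proof}

Part (ii) uses Minty's form of the variational inequality, because the original form need not be solvable for discontinuous $\F$.

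\begin{corollary}\label{cor:conv}
The sequence $(u_n)$ converges strongly to the unique $u^*\in\fix(T)$ with $\langle\F z,z-u^*\rangle\ge0$ for all $z\in\fix(T)$. If $\F$ is weakly continuous along segments, then $u^*$ solves $\vip(\F,\fix(T))$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(i), $(u_n)$ is Cauchy. Its limit $u^*$ is also the limit of $(x_n)$, and is fixed by Lemma \ref{lem:reg}. The inequality follows from \eqref{eq:claim} and monotonicity, with $p=z$, $a\to\infty$ and then $s\to0$. If $u'\ne u^*$ were another solution, then $\langle\F z,u'-u^*\rangle=0$ on the open segment between them, contradicting $q(x,y)>0$ for $x\ne y$. For the last assertion, test with $u^*+t(z-u^*)$ and let $t\downarrow0$.
\end{proof}

\begin{remark}
In the setting of \cite{Kor}, $\F=I-\G$ for a $\tau$-contraction $\G:C\to C$. One may take $M=d$, $\eta\equiv1-\tau$ and $\beta\equiv1/2$. Then
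\[
m=\biggl\lceil\Bigl(\frac{288\,d^2}{(1-\tau)\eps^2}\Bigr)^{10\sqrt{2/(1-\tau)}}\biggr\rceil
\]
is polynomial in $1/\eps$. We make no claim that the exponent in this special case is optimal.
\end{remark}

Under (S4) the iterates move slowly, and Proposition \ref{prop:pairs} becomes applicable.

\begin{lemma}\label{lem:slow}
Let $\F$ be $\eta$-strongly monotone and assume (S1) and (S4). For all $\gamma,K>0$ there is an $i_0$, depending only on $\gamma,K,\eta,M,d$ and $(\lambda_n)$, such that each $i\ge i_0$ admits an $h\le i$ with
\[
\sum_{n=i}^{i+h-1}\lambda_n\ge K\quad\text{and}\quad\|x_n-u_i\|\le\gamma\quad\text{for }n\in[i;i+h].
\]
\end{lemma}
\begin{proof}
Enlarge $K$ so that $d^2e^{-2\eta K}\le\gamma^2/8$. Put $\kappa:=\min\{\frac12,\frac1{2\eta},\frac\gamma{2M},\frac{\eta\gamma^2}{8B}\}$ and $h:=\lceil2K/\lambda_i\rceil$. By (S4), $1/\lambda_i=o(i)$, so $h\le i/2$ for large $i$. For $|n-i|\le h$ we then have
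\[
|\lambda_i/\lambda_n-1|\le(2K+1)\sup_{l\ge i/2}|1/\lambda_{l+1}-1/\lambda_l| ,
\]
and the right side tends to $0$. Thus, for large $i$, all $n,n'\in[i-h;i+h]$ satisfy $\lambda_n\le\kappa$ and $|\lambda_{n'}-\lambda_n|\le\kappa\lambda_n$. In particular, any $h$ of these step sizes have sum at least $K$. For $j\le h$, apply Lemma \ref{lem:basic}(iii), with $v\to0$, on $[i-h;i-1]$. This gives
\[
\|x_{i+j}-x_i\|^2\le d^2e^{-2\eta K}+B\kappa/\eta\le\gamma^2/4 .
\]
Finally, $\|u_i-x_i\|\le\gamma/2$.
\end{proof}

The proof computes $i_0$ from $\chi$, a rate for (S4) and positive lower bounds for the $\lambda_n$. The same data are assumed in \cite[Section 6]{Kor}.

\begin{theorem}\label{thm:sharp}
Let $\F$ be $\eta$-strongly monotone, assume (S1)--(S4), and let $\eps>0$. There is a $\sigma$, depending only on $\eps,\eta,M,d$ and the step sizes, such that for every $g$ some $n\le b_m$ is $(\eps,g)$-stable, where
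\[
m:=\Bigl\lceil\frac{2\pi Md}{\eta\eps^2}\cosh\frac{\pi M}{\eta\eps}\Bigr\rceil .
\]
\end{theorem}
\begin{proof}
Take $\delta$ from Proposition \ref{prop:pairs}. Let $K:=6d^2/\delta$, and choose $\gamma>0$ with $4\gamma(M+\eta d+\eta\gamma)\le\delta/3$. With $i_0$ from Lemma \ref{lem:slow}, put
\[
\sigma(c):=\max\Bigl\{c+1,\ i_0,\ \chi\Bigl(\frac\delta{3M^2}\Bigr),\ R\Bigl(\frac d{2c+2}\Bigr)\Bigr\}.
\]
For $i\ge i_0$ let $\EE_i$ be the average over $n\in[i;i+h-1]$ with weights proportional to $\lambda_n$, and let $\bar f_i:=\EE_i\F x_n$.

Let $i\in[b_k;\tilde g(b_k)]$ and $i'\in[b_l;\tilde g(b_l)]$, and let $n,n'$ be the corresponding averaging indices. Replacing $u_i,u_{i'}$ by $x_n,x_{n'}$ in $G(u_i,\F x_n;u_{i'},\F x_{n'})$ changes it by at most $\delta/3$. By strong monotonicity, $G(x_n,\F x_n;x_{n'},\F x_{n'})\ge2\langle\F x_n,x_{n'}-x_n\rangle$. Since $G$ is affine in $(f,f')$,
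\begin{equation}\label{eq:G}
G(u_i,\bar f_i;u_{i'},\bar f_{i'})\ge2\,\EE_{i'}\EE_i\langle\F x_n,x_{n'}-x_n\rangle-\delta/3 .
\end{equation}
The right side is always at least $-2Md-\delta$.

If $k<l$, then $p:=x_{n'}$ satisfies $\|Tp-p\|\le d/(2h)$, because $n'\ge b_{k+1}$ and $h\le i\le\tilde g(b_k)$. Sum Lemma \ref{lem:basic}(i) over $[i;i+h-1]$ and divide by the sum of the step sizes. We obtain
\[
2\,\EE_i\langle\F x_n,x_n-p\rangle\le2d^2/K+M^2\,\EE_i\lambda_n\le2\delta/3 .
\]
So for $k<l$ the right side of \eqref{eq:G} is at least $-\delta$.

If none of $b_1,\dots,b_m$ were stable, each interval $[b_k;\tilde g(b_k)]$ would contain two indices $i$ whose iterates are more than $\eps$ apart. The corresponding pairs $(u_i,\bar f_i)$ would contradict Proposition \ref{prop:pairs}.
\end{proof}

\begin{remark}
Boundedness of the range of $T$ can be traded for boundedness of the iteration. If $T:H\to H$ and $(u_n)$ stays in a closed ball $C$ centered at a fixed point of $T$, then $TP_C$ maps $H$ into $C$ and generates the same sequence. Only the restriction of $\F$ to $C$ enters the bounds.
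\end{remark}

\section{Finite Families}\label{sec:family}

Let $T_1,\dots,T_N:H\to C$ be nonexpansive, and let $[n]\in[1;N]$ be the residue of $n$ modulo $N$. The cyclic HSDM is \eqref{eq:hsdm} with $x_n:=T_{[n]}u_{n-1}$. As in \cite[Section 7]{Kor}, we assume a modulus $\rho:(0,\infty)\to(0,\infty)$ for Bauschke's condition: for all $x\in C$, $n\in\NN$ and $\zeta>0$,
\begin{equation}\label{eq:rho}
\|T_{[n+N]}\cdots T_{[n+1]}x-x\|\le\rho(\zeta)\quad\text{implies}\quad\max_i\|T_ix-x\|\le\zeta .
\end{equation}

\begin{theorem}\label{thm:family}
Assume (S1)--(S3) and \eqref{eq:rho}. Theorem \ref{thm:main} and Corollary \ref{cor:conv} hold for the cyclic HSDM with $R\circ\rho$ in place of $R$, with $\max_i\|T_iz-z\|$ in place of $\|Tz-z\|$, and with $\bigcap_i\fix(T_i)$ in place of $\fix(T)$. In particular, $m$ depends on neither $N$ nor $\rho$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic}(iii) remains valid for $j=N$, since the same mapping is applied to $u_n$ and $u_{n+N}$. So the proof of Lemma \ref{lem:reg} gives $\|x_{n+N}-x_n\|\le\zeta/2$ for $n\ge R(\zeta)$. For these $n$, nonexpansiveness also gives
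\[
\|x_{n+N}-T_{[n+N]}\cdots T_{[n+1]}x_n\|\le M(\lambda_n+\dots+\lambda_{n+N-1})\le\zeta/2 .
\]
By \eqref{eq:rho}, $\max_i\|T_ix_n-x_n\|\le\zeta$ for $n\ge R(\rho(\zeta))$. Lemma \ref{lem:basic}(ii) applies to each $T_i$, and Lemma \ref{lem:basic}(i) holds whenever $\max_i\|T_ip-p\|\le\zeta$. These are the only properties of $T$ used for Theorem \ref{thm:main}. The corollary follows as before.
\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}

Fix step sizes satisfying (S1)--(S3), together with $d$ and $M$. The depth of a class of operators is the depth of all sequences \eqref{eq:hsdm} that they generate, as $H$, $C$, $T$ and $u_0$ vary. We call $y_1,\dots,y_m\in C$ a \emph{chain} if $\langle\F y_k,y_l-y_k\rangle\ge0$ whenever $k<l$. The HSDM can be made to follow any chain on a prescribed, sufficiently slow schedule.

\begin{proposition}\label{prop:realize}
Let $\F$ be $\eta$-strongly monotone, and let $y_1,\dots,y_{2\ell}$ be a chain with $\ell\ge1$ and $\|y_{2k}-y_{2k-1}\|>\eps$ for all $k\le\ell$. Then every class containing $\F$ has $D(\eps)>\ell$.
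\end{proposition}
\begin{proof}
Choose $\gamma>0$ with $\|y_{2k}-y_{2k-1}\|>\eps+4\gamma$ for all $k$. For $t\ge1$ put
\[
n'(t):=\chi\Bigl(\min\Bigl\{\frac1{2\eta},\frac\gamma M,\frac{\eta\gamma^2}{5M^2t^2}\Bigr\}\Bigr),\qquad
\Gamma_0(t):=\max\Bigl\{2t,\Bigl\lceil\frac{4d^2}{\gamma^2}\Bigr\rceil,\phi\Bigl(n'(t),\frac{2d^2}{\eta\gamma^2}\Bigr)\Bigr\}.
\]
Let $t_0:=1$, and let $t_k\ge\Gamma_0(t_{k-1})$, $1\le k\le2\ell$, be any integers. Put $a_k:=t_{k-1}^{-2}$ for $k\le2\ell$ and $a_{2\ell+1}:=0$. Let $P_k$ be the projection onto the convex hull of $y_k,\dots,y_{2\ell}$, and define
\[
T:=\sum_{k=1}^{2\ell}(a_k-a_{k+1})P_k,\qquad u_0:=y_2 .
\]
As a convex combination of projections, $T:H\to C$ is nonexpansive.

We show that $\|u_{t_k}-y_k\|\le2\gamma$. Fix $k$, and put $E_n:=\|x_n-y_k\|^2$ and $r_n:=\|u_n-P_ku_n\|$. The projections $P_1,\dots,P_k$ fix $y_k$. The weight of $P_k$ is at least $a_k/2$, and the later projections have total weight at most $t_k^{-2}$. Therefore
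\[
E_{n+1}\le\|u_n-y_k\|^2-\tfrac12a_kr_n^2+d^2/t_k^2 .
\]
The chain condition gives $\langle\F y_k,P_ku_n-y_k\rangle\ge0$, so $\langle\F x_n,x_n-y_k\rangle\ge\eta E_n-M(r_n+\lambda_nM)$. By Lemma \ref{lem:basic}(i) and $2\lambda_nMr_n-\frac12a_kr_n^2\le2\lambda_n^2M^2/a_k$,
\[
E_{n+1}\le(1-2\eta\lambda_n)E_n+5\lambda_n^2M^2t_{k-1}^2+d^2/t_k^2 .
\]
Iterating from $n'(t_{k-1})$ gives $E_{t_k}\le d^2e^{-4d^2/\gamma^2}+\gamma^2/2+d^2/t_k\le\gamma^2$. Since $\lambda_{t_k}M\le\gamma$, we get $\|u_{t_k}-y_k\|\le2\gamma$.

Now let $\Gamma$ be given. Choose a $\Gamma$-fast $g$ that also satisfies $\tilde g(0)\ge\Gamma_0(1)$ and $\tilde g(n+1)\ge\Gamma_0(\Gamma_0(\tilde g(n)))$. Put $n_k:=\tilde g^{(k)}(0)$, $t_{2k-1}:=n_k$ and $t_{2k}:=\Gamma_0(n_k)$. For $n_{k-1}<n\le n_k$ we have $\tilde g(n)\ge\Gamma_0(t_{2k})$. The case $n=n_k$ shows that these times are admissible. Moreover, $[n;\tilde g(n)]$ contains $t_{2k-1}$ and $t_{2k}$, so $n$ is not stable. Neither is $0$, since $\|u_0-u_{t_1}\|>\eps$. Thus no $n\le\tilde g^{(\ell)}(0)$ is stable.
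\end{proof}

Our chains lie on screw lines. Let $\mu$ be a finite measure on a compact interval $V$. Regard the complex space $L^2(V\times(0,\infty),\mu\otimes e^{-\xi}d\xi)$ as a real Hilbert space, and put $Y_t(v,\xi):=\exp(\ii te^v\xi)$. Then $\|Y_t\|^2=\mu(V)$. Let $\F$ be multiplication by $\eta+\ii b(v)$, where $\eta>0$ is a number and $b$ is bounded and real. This operator satisfies $\langle\F z,z\rangle=\eta\|z\|^2$, and integration in $\xi$ gives
\begin{equation}\label{eq:screw}
\langle\F Y_{t'},Y_{t'+t}-Y_{t'}\rangle=\int_V\frac{b(v)\,te^v-\eta\,t^2e^{2v}}{1+t^2e^{2v}}\,d\mu(v).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $(\eta,\beta)$ be moduli and let $\bar s>0$ satisfy
\begin{equation}\label{eq:sbar}
\bar s\le d^2\eta(\bar s),\qquad\bar s\le M^2\beta(\bar s),\qquad\theta(\bar s)\le1/11 .
\end{equation}
If $28\eta(s)\eps^2\le s\le\bar s$, then the class of operators with moduli $(\eta,\beta)$ has
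\[
D(\eps)\ge\tfrac12\exp\bigl(\I(s,\bar s)/46\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Choice of scales.} Consider the $j\ge0$ with $v_j:=8^js\le\bar s$. The numbers $L_j:=1/(11\theta(v_j))\ge1$ are nonincreasing. Call $j$ good if $j=0$, or if both $\eta(v_j)\le4\eta(v_{j-1})$ and $\beta(v_j)\le4\beta(v_{j-1})$. For any other $j$ we have $L_j\le L_{j-1}-L_j$, so those $L_j$ sum to at most $L_0$. Hence
\begin{equation}\label{eq:good}
\I(s,\bar s)\le11\log8\sum_jL_j\le46\sum_{j\text{ good}}L_j .
\end{equation}
Both $v_j/\eta(v_j)$ and $v_j/\beta(v_j)$ at least double from one good index to the next.

\emph{One scale.} For good $j$ take the screw line with $\mu$ uniform on $[0,L_j]$ of total mass $v_j/(16\eta(v_j))$, and with multiplier $\eta(v_j)(1+10\ii L_j)$. Then \eqref{eq:screw} is at least
\[
\frac{v_j}{16}\Bigl(10\int_0^{L_j}\frac{te^v\,dv}{1+t^2e^{2v}}-1\Bigr).
\]
The integral is at least $-\pi/2$ for every real $t$. For $e^{-L_j}\le t\le1$ it is the integral of $1/(2\cosh v)$ over an interval of length $L_j\ge1$ containing $0$, so it is at least $\arctan e-\pi/4>2/5$. Thus \eqref{eq:screw} is always at least $-17v_j/16$, and for these $t$ it is at least $3v_j/16$. Keep the points $Y_t$ with $t\in[0,1]$ a multiple of $e^{-L_j}$. There are more than $e^{L_j}$ of them.

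\emph{The chain.} Form the direct sum of these spaces and operators. List all $m$ tuples of the kept points lexicographically, with larger $j$ more significant. Add a summand $\RR^m$ on which $\F=\eta(s)I$, and append $\eps e_k$ to the $k$-th tuple to obtain $y_k$. Distinct points are at least $\sqrt2\,\eps$ apart. If $k<l$ and $j$ is the largest index at which the tuples differ, then
\[
\langle\F y_k,y_l-y_k\rangle\ge\frac{3v_j}{16}-\frac{17}{16}\cdot\frac{v_j}7-\eta(s)\eps^2=\frac{v_j}{28}-\eta(s)\eps^2\ge0 .
\]

\emph{The moduli.} Let $C$ be the convex hull of the $y_k$, and let $z\in C\cup(C-C)$. Since $(1+100L_j^2)\theta(v_j)^2\le1$, the components $z_j$ satisfy
\begin{equation}\label{eq:comp}
\beta(v_j)\|\F z_j\|^2\le\eta(v_j)\|z_j\|^2=\langle\F z_j,z_j\rangle\le v_j/4 .
\end{equation}
The same holds for the component in $\RR^m$, to which we assign the scale $v_0$. Fix $v>0$. Components with $v_j>v$ contribute at most $\langle\F z,z\rangle$ to each of $\eta(v)\|z\|^2$ and $\beta(v)\|\F z\|^2$. By the doubling property, the remaining components satisfy
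\[
\sum\|z_j\|^2\le\frac{3v}{4\eta(v)},\qquad\sum\|\F z_j\|^2\le\frac{3v}{4\beta(v)} .
\]
This proves \eqref{eq:moduli}. The choice $v=\bar s$ shows that $\diam C\le d$ and that $\F$ is bounded by $M$ on $C$. As $\F$ is $\eta(s)$-strongly monotone, Proposition \ref{prop:realize} gives $D(\eps)\ge\lfloor m/2\rfloor+1\ge m/2$. Now apply \eqref{eq:good}.
\end{proof}

Condition \eqref{eq:sbar} is a normalization. One may always assume $\beta(v)\ge v/(4M^2)$, and then \eqref{eq:sbar} holds for small $\bar s$ after $\beta$ is multiplied by a suitable constant.

\begin{corollary}\label{cor:two}
Assume \eqref{eq:sbar}, and let $s(\eps)>0$ solve $s=\eta(s)\eps^2$. For all small $\eps$, the class of operators with moduli $(\eta,\beta)$ satisfies
\[
\tfrac1{46}\,\I\bigl(s(6\eps),\bar s\bigr)-1\le\log D(\eps)\le20\,\I\bigl(s(\eps/9),\bar s\bigr)+1 .
\]
\end{corollary}
\begin{proof}
The function $\eta$ is continuous, because $\eta(v)$ and $v/\eta(v)$ are both nondecreasing. So $s(\eps)$ exists for small $\eps$ and is $O(\eps^2)$. Apply Theorems \ref{thm:lower} and \ref{thm:main}.
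\end{proof}

\begin{corollary}\label{cor:holder}
Fix $\eta,\kappa>0$ and $a\in(0,1)$. For the $\eta$-strongly monotone operators with $\|\F x-\F y\|\le\kappa\|x-y\|^a$, we have $\log D(\eps)=\Theta(\eps^{a-1})$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Since $v^{1-a}q^a\le q+v$, these operators have the modulus $\beta(v)=\eta^av^{1-a}/\kappa^2$. Near $0$, $\theta(v)$ is then a constant multiple of $v^{(1-a)/2}$, and Theorem \ref{thm:main} gives the upper bound.

For the lower bound, use the construction of Theorem \ref{thm:lower} with $\bar s=s=28\eta\eps^2$, which satisfies \eqref{eq:sbar} for small $\eps$. Only the scale $v_0$ occurs. The chain has more than $e^{L_0}$ points, and $L_0$ has order $\eps^{a-1}$. For $z\in C-C$, \eqref{eq:comp} gives $\beta(s)\|\F z\|^2\le\eta\|z\|^2\le s$. Hence $\beta(s)\|\F z\|^2\le s^{1-a}\eta^a\|z\|^{2a}$, which is the required H\"older condition.
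\end{proof}

\begin{theorem}\label{thm:exact}
Fix $\eta,M,d>0$ and put $\Lambda:=\pi M/(\eta\eps)$. For all small $\eps$, the class of $\eta$-strongly monotone operators bounded by $M$ satisfies $D(\eps)\ge e^{\Lambda-2}\Lambda^{-6}$, and $\log D(\eps)$ is at most an absolute constant times $\Lambda$. If (S4) holds, then
\[
\log D(\eps)=\frac{\pi M}{\eta\eps}+O\Bigl(\log\frac1\eps\Bigr).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} with $\beta(v)=v/(4M^2)$ and from Theorem \ref{thm:sharp}. For the lower bound put $L:=\Lambda-4\log\Lambda$ and $r:=\frac\eps2(1+1/L)$. Take the screw line with
\[
V:=[2,L],\qquad d\mu:=r^2Lv^{-2}\,dv,\qquad b(v):=\frac{2\eta}\pi(v+3).
\]
Let $t=e^{-\nu}$ with $2+\log L\le\nu\le L-\log L$. Then \eqref{eq:screw} equals $\eta r^2L(X_1-X_2)$, where
\[
X_1:=\int_2^L\Bigl(\frac1v+\frac3{v^2}\Bigr)\frac{dv}{\pi\cosh(v-\nu)},\qquad
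X_2:=\int_2^L\frac{dv}{v^2(1+e^{2(\nu-v)})} .
\]
The symmetric probability density $1/(\pi\cosh x)$ has mass at least $1-4/(\pi L)$ on $|x|\le\log L$. By Jensen's inequality on that interval, for $L\ge6$,
\[
X_1\ge\Bigl(\frac1\nu+\frac3{\nu^2}\Bigr)\Bigl(1-\frac4{\pi L}\Bigr)\ge\frac1\nu+\frac1{\nu^2} .
\]
Since $e^v/v^2$ increases on $[2,\infty)$,
\[
X_2\le\int_\nu^L\frac{dv}{v^2}+\int_2^\nu\frac{e^{2(v-\nu)}}{v^2}\,dv\le\frac1\nu-\frac1L+\frac1{\nu^2} .
\]
So \eqref{eq:screw} is at least $\eta r^2$ whenever $Le^{-L}\le t\le e^{-2}/L$.

Let $\ell:=\lfloor e^{L-2}/L^2\rfloor$, $t_k:=kLe^{-L}$ and $\omega:=\arccos(L^{-1/2})$. Add a summand $\mathbb C^\ell$ on which $\F$ is multiplication by $\eta e^{\ii\omega}/\cos\omega$. The operator remains $\eta$-strongly monotone. For $1\le k\le\ell$ put
\[
y_{2k-1}:=(Y_{t_k},\,re^{-\ii\omega}e_k),\qquad y_{2k}:=(Y_{t_k},\,re^{\ii\omega}e_k).
\]
Then $\langle\F y_{2k-1},y_{2k}-y_{2k-1}\rangle=0$. For points from different pairs, the new summand contributes $-\eta r^2$ to the chain inequality and the screw line contributes at least $\eta r^2$. So the points form a chain. Moreover $\|y_{2k}-y_{2k-1}\|=\eps(1+1/L)\sqrt{1-1/L}>\eps$.

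Let $C$ be their convex hull. Since $\|y_k\|^2\le r^2(L/2+1)=O(\eps)$, we have $\diam C\le d$ for small $\eps$. Finally,
\[
\|\F y_k\|^2\le\frac32\eta^2r^2L+\frac{4\eta^2r^2L}{\pi^2}\int_2^L\Bigl(1+\frac3v\Bigr)^2dv\le\frac{4\eta^2r^2}{\pi^2}\,L(L+6\log L+4).
\]
For large $L$ this gives $\|\F y_k\|\le\frac{\eta\eps}\pi(L+4\log L)\le M$. By linearity the bound holds on all of $C$. Proposition \ref{prop:realize} now yields $D(\eps)\ge\ell+1\ge e^{\Lambda-2}\Lambda^{-6}$.
\end{proof}

\end{document}
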